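\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\LPM}{\mathcal L_{\mathrm{PM}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Id}{Id}

\title{Potential Matching at Positive Loss:\\ Two-Sided Error Bounds for $p$-Wasserstein Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Potential Matching Optimal Transport (PMOT) trains a potential flow to agree with the straight bridges between its own endpoints. Zhang, Huang, Yu and Li proved that a $C^2$ potential with zero loss and full support at all intermediate times recovers $p$-optimal transport. We prove a two-sided error bound that holds at every value of the loss. For $p=2$, Lipschitz velocities and a Gaussian prior, the squared distance to the Benamou--Brenier velocity is comparable to the matching loss plus the squared terminal Wasserstein error, uniformly over all data distributions. With a heavy-tailed prior the same holds for every $p>1$, in the error measure natural to the $p$-cost. For $p\ne2$ and $d\ge2$ the tails matter: a Gaussian prior gives a H\"older bound but no uniform linear bound. At zero loss we show that a continuous gradient and full support at one time suffice. For $p\neq2$ and $d\ge2$ no smaller support with nonempty interior suffices for the prior, not even a ball.
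\end{abstract}

\section{Introduction}

A continuous normalizing flow carries a data distribution to a prior along an ordinary differential equation. Many flows have the same endpoint distributions, and optimal transport (OT) offers a principled way to choose among them. For the cost $|x-y|^p$, the optimal flow has straight trajectories and its momentum is a gradient \cite{BB,San}.

Potential Matching Optimal Transport (PMOT), introduced by Zhang, Huang, Yu and Li \cite{ZHYL}, turns these two properties into an objective. Their main theorem assumes an absolutely continuous source and an optimal flow generated by some potential. It states that the minimum loss is then zero, and that a minimizer recovers the optimal map and velocity if it is $C^2$ and all its intermediate distributions have full support. A trained model has positive loss and misses the prior slightly, so the theorem gives no information about it.

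In this work we determine the error of a potential flow at positive loss, up to constant factors. The assumptions concern only the parts of the model that the user chooses, namely the Lipschitz constant of the velocity and the prior. The data may be singular or have disconnected support, and the optimal map may be discontinuous.

The difficulty is that the loss tests each trajectory separately, whereas optimality compares distant trajectories. We show that two trajectories at distance $R$ satisfy a strict optimality inequality unless some trajectory within distance $O(R)$ has a residual of order at least $R$. A covering argument then charges all violations to the loss. For $p=2$ the offending trajectory can be found inside a level set of the prior. For $p\ne2$ it may lie outside, and this leads to different behavior.

We make three contributions.
\begin{itemize}
\item We prove that the distance to the optimal dynamics is equivalent to a matching loss plus a terminal error (Theorem~\ref{thm:main}). For $p=2$ and a Gaussian prior, the PMOT objective bounds the squared map and velocity errors linearly (Corollary~\ref{cor:pmot}).
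\item We prove exact recovery for potentials with a continuous gradient and full support at a single time, without absolute continuity or realizability. We also show that full support of the prior is necessary when $p\ne2$ and $d\ge2$ (Theorem~\ref{thm:exact}).
\item For a Gaussian prior and $p\ne2$, we prove a H\"older bound and show that for $d\ge2$ it cannot be made linear (Theorem~\ref{thm:gauss}).
\end{itemize}

\section{Preliminaries}

\subsection{The $p$-Cost and Its Natural Error Measure}

Fix $p\in(1,\infty)$, $q=p/(p-1)$ and $\mu_0,\mu_1\in\mathcal P_p(\R^d)$. Put
\[
L(a)=\frac{|a|^p}p,\qquad H(\xi)=\frac{|\xi|^q}q,\qquad A=\nabla L=(\nabla H)^{-1}.
\]
The cost of a coupling $\pi\in\Pi(\mu_0,\mu_1)$ is $\mathcal C(\pi)=\int L(y-x)\dd\pi$. Let $\pi^\star$ be any optimal coupling, and write $e_t(x,y)=(1-t)x+ty$. The associated Benamou--Brenier solution is
\[
\rho^\star_t=(e_t)_\#\pi^\star,\qquad v^\star(t,e_t(x,y))=y-x\quad\text{for $\pi^\star$-a.e.\ }(x,y),\ 0<t<1.
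\]
If $\mu_0$ is absolutely continuous, then $\pi^\star$ is unique and is induced by a map $T_p$ \cite{San,Vil}.

We compare velocities using
\[
\Delta(a,b)=|V(a)-V(b)|^2,\qquad V(a)=|a|^{(p-2)/2}a .
\]
For $p=2$ this is $|a-b|^2$. Let $D(a,b)=L(a)-L(b)-A(b)\cdot(a-b)$ be the Bregman divergence of the cost. The following equivalences are standard (see, e.g., \cite{DE}), with constants depending only on $p$:
\begin{equation}\label{eq:equiv}
\Delta(a,b)\asymp D(a,b)\asymp|A(a)-A(b)|\,|a-b|\asymp(|a|+|a-b|)^{p-2}|a-b|^2 .
\end{equation}

\subsection{Potential Flows and the PMOT Objective}

We recall the setting of \cite{ZHYL}. A potential $\Phi:[0,1]\times\R^d\to\R$ defines the velocity $v_\Phi=-\nabla H(\nabla_x\Phi)$. We call $\Phi$ \emph{admissible} if the problem $\dot z=v_\Phi(t,z)$, $z(0)=x$, has exactly one absolutely continuous solution $z_t(x)$ on $[0,1]$ for each $x$, and this solution is Borel in $(t,x)$. Write
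\[
F_\Phi=z_1,\qquad \rho^\Phi_t=(z_t)_\#\mu_0,\qquad \pi_\Phi=(\Id,F_\Phi)_\#\mu_0 .
\]
The potential matching loss is
\[
\LPM(\Phi)=\int\!\!\int_0^1\big|\nabla_x\Phi(t,e_t(x,y))+A(y-x)\big|^2\dd t\dd\pi_\Phi(x,y).
\]
The objective $\mathcal L_{\mathrm{PMOT}}$ is a combination, with positive weights, of $\LPM$ and a nonnegative discrepancy $\mathcal D(\rho_1^\Phi,\mu_1)$ that vanishes exactly when $\rho_1^\Phi=\mu_1$. The usual choice is $\mathcal D=\mathrm{KL}$.

\section{Stability of Potential Matching}

\subsection{Regular Potentials and Radial Priors}

We call $\Phi$ \emph{$\Lambda$-regular} if each $\Phi(t,\cdot)$ is $C^1$, the field $v_\Phi$ is Borel and $\Lambda$-Lipschitz in $x$, and
\[
N_\Phi:=1+\sup_t|v_\Phi(t,0)|<\infty .
\]
No continuity in time is required. Such a potential is admissible, each $z_t$ is a bijection, and $z_t$ and $z_t^{-1}$ are $e^\Lambda$-Lipschitz.

Let $G$ be a compact convex set with $0$ in its interior, let $\|x\|_G=\inf\{s>0:x\in sG\}$, and let $E\ge1$. We call a probability measure \emph{radial}, with parameters $(G,E)$, if it has a density $f$ with
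\[
E^{-1}h(\|x\|_G)\le f(x)\le E\,h(\|x\|_G)
\]
for some nonincreasing $h\geq0$. It is \emph{heavy-tailed} if, in addition, $h(s)\le E\,h(2s)$ for all $s>0$. Up to translation, nondegenerate Gaussians and uniform measures on convex bodies are radial. Student distributions are radial and heavy-tailed.

\subsection{Matching Error and Terminal Error}

For a coupling $\pi$, define
\[
J(x,y)=\int_0^1\Delta\big(v_\Phi(t,e_t(x,y)),\,y-x\big)\dd t,\qquad \mathcal M_\Phi(\pi)=\int J\dd\pi .
\]
The quantity to be estimated is the distance to the optimal dynamics,
\[
\mathcal E(\Phi)=\mathcal M_\Phi(\pi^\star)=\int_0^1\!\!\int\Delta(v_\Phi,v^\star)\dd\rho_t^\star\dd t .
\]
We compare it with the self-induced matching loss and the terminal error,
\[
\mathcal L_V(\Phi)=\mathcal M_\Phi(\pi_\Phi),\qquad
\mathcal T(\Phi)=\inf_{\pi\in\Pi(\mu_0,\mu_1)}\int\Delta\big(F_\Phi(x)-x,\,y-x\big)\dd\pi .
\]
For $p=2$ we have $\mathcal L_V=\LPM$ and $\mathcal T=W_2^2(\rho_1^\Phi,\mu_1)$. For other exponents, put $\mathsf w=W_p(\rho_1^\Phi,\mu_1)$ and $\mathsf m=\|\Id\|_{L^p(\mu_0)}+\|\Id\|_{L^p(\mu_1)}$. Then
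\begin{equation}\label{eq:convert}
\begin{aligned}
p\ge2:&\quad \mathcal L_V\le C_p\,\LPM^{q/2},&&\mathcal T\le C_p(\mathsf m+\mathsf w)^{p-2}\mathsf w^2;\\
p<2:&\quad \mathcal L_V\le C_p\|v_\Phi\|_\infty^{2-p}\LPM,&&\mathcal T\le C_p\mathsf w^p .
\end{aligned}
\end{equation}
Indeed, for $p\ge2$, \eqref{eq:equiv} gives $|a-b|^p\lesssim\Delta(a,b)\lesssim|A(a)-A(b)|^q$. For $p<2$ it gives $\Delta(a,b)\lesssim|a-b|^p$ and $\Delta(a,b)\asymp(|a|+|b|)^{2-p}|A(a)-A(b)|^2$. The bounds follow from H\"older's inequality, using for $\mathcal T$ a coupling under which $(F_\Phi(x),y)$ attains $\mathsf w$.

\subsection{Small Loss Implies Near-Optimal Transport}

The main result is the following.

\begin{theorem}[Two-sided error bound at every loss level]\label{thm:main}
Let $p\in(1,\infty)$ and $\mu_0,\mu_1\in\mathcal P_p(\R^d)$. Assume that one of the two measures is radial with parameters $(G,E)$, and that it is heavy-tailed if $p\ne2$. There is $C=C(p,d,\Lambda,G,E)$ such that every $\Lambda$-regular $\Phi$ satisfies
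\begin{equation}\label{eq:two}
C^{-1}\big(\mathcal L_V(\Phi)+\mathcal T(\Phi)\big)\le\mathcal E(\Phi)\le C\big(\mathcal L_V(\Phi)+\mathcal T(\Phi)\big)
\end{equation}
and
\begin{equation}\label{eq:map}
\int\Delta\big(F_\Phi(x)-x,\,y-x\big)\dd\pi^\star(x,y)\le C\,\mathcal E(\Phi).
\end{equation}
More generally, for every $\pi\in\Pi(\mu_0,\mu_1)$,
\begin{equation}\label{eq:quasi}
\mathcal M_\Phi(\pi^\star)+\mathcal C(\pi)-\mathcal C(\pi^\star)\le C\,\mathcal M_\Phi(\pi).
\end{equation}
\end{theorem}

Inequality \eqref{eq:quasi} says that a Lipschitz potential flow cannot fit any coupling much better than it fits the optimal one. The constant does not depend on the other marginal. The lower bound in \eqref{eq:two} shows that the estimate has the right order for each individual potential. The proof is in Appendix~\ref{app:main}.

\begin{corollary}[Error bounds from the PMOT loss]\label{cor:pmot}
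Let $\mu_0\in\mathcal P_p(\R^d)$ be absolutely continuous and let $\Phi$ be $\Lambda$-regular. If $p=2$ and $\mu_1=\mathcal N(0,I)$, then
\[
\|F_\Phi-T_2\|_{L^2(\mu_0)}^2+\int_0^1\|v_\Phi-v^\star\|^2_{L^2(\rho^\star_t)}\dd t
\le C(d,\Lambda)\big(\LPM(\Phi)+\mathrm{KL}(\rho_1^\Phi\,\|\,\mu_1)\big).
\]
If $p\ge2$ and the assumptions of Theorem~\ref{thm:main} hold, then
\[
\|F_\Phi-T_p\|_{L^p(\mu_0)}^p+\int_0^1\|v_\Phi-v^\star\|^p_{L^p(\rho^\star_t)}\dd t
\le C\big(\LPM(\Phi)^{q/2}+(\mathsf m+\mathsf w)^{p-2}\mathsf w^2\big).
\]
\end{corollary}

\begin{proof}
Combine \eqref{eq:convert}--\eqref{eq:map} with $|a-b|^p\lesssim\Delta(a,b)$. For the first bound, also use Talagrand's inequality $W_2^2(\rho,\mathcal N(0,I))\le2\,\mathrm{KL}(\rho\,\|\,\mathcal N(0,I))$ \cite{Tal}.
\end{proof}

The exponent $q/2$ cannot be increased. For $\mu_0=\mu_1$ and $v_\Phi(t,x)=(2t-1)b$ with a constant vector $b$, the velocity error is of order $|b|^p$, while $\LPM\asymp|b|^{2p-2}$ and $\mathsf w=0$.

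\begin{remark}[The constant must depend on $\Lambda$]
We truncate an example of \cite{HCD}. Let $p=d=2$, $\mu_1=\mathcal N(0,I)$ and $S(y)=y+\sign(y_1)(1,1)$. Let $\mu_0^n$ be the image under $S$ of $\mu_1$ conditioned on $\{|y|\le n,\ |y_1|\ge1/n\}$. Its two compact pieces stay disjoint while they are translated back. Moving cutoffs of linear functions therefore give smooth, compactly supported $\Phi_n$ with $\LPM(\Phi_n)=0$ and $\mathrm{KL}(\rho_1^{\Phi_n}\|\mu_1)\to0$. Since $S$ is not monotone,
\[
\lim_n W_2(\mu_0^n,\mu_1)=W_2(S_\#\mu_1,\mu_1)<\sqrt2=\|F_{\Phi_n}-\Id\|_{L^2(\mu_0^n)} .
\]
Hence the map error does not tend to zero.
\end{remark}

\subsection{Zero Loss and the Role of the Prior}

At zero loss, no Lipschitz bound is needed and only the support matters.

\begin{theorem}[Exact recovery and necessity of full support]\label{thm:exact}
Let $p\in(1,\infty)$.
\begin{enumerate}
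\item[(a)] Let $\mu_0,\mu_1\in\mathcal P_p(\R^d)$, and let $\Phi$ be admissible with $\mathcal L_{\mathrm{PMOT}}(\Phi)=0$. Suppose that, for one $t_0\in[0,1]$, we have $\supp\rho^\Phi_{t_0}=\R^d$ and $\nabla_x\Phi$ is continuous on $((0,1)\cup\{t_0\})\times\R^d$. Then $\pi_\Phi$ is the unique optimal coupling, $\rho_t^\Phi=\rho_t^\star$, and $v_\Phi=v^\star$ almost everywhere with respect to $\mathrm dt\,\rho_t^\Phi(\mathrm dx)$.
\item[(b)] Let $p\ne2$ and $d\ge2$. Let $\mu_0\in\mathcal P_p(\R^d)$ have a support that has nonempty interior and differs from $\R^d$. Then there is $\Phi\in C^\infty([0,1]\times\R^d)$, with velocity bounded and uniformly Lipschitz in $x$, such that for $\mu_1=(F_\Phi)_\#\mu_0$ we have $\mathcal L_{\mathrm{PMOT}}(\Phi)=0$ and $\pi_\Phi$ is not optimal. The same holds if $\mu_1$ is prescribed instead of $\mu_0$.
\end{enumerate}
\end{theorem}

With $t_0=1/2$, part (a) contains the recovery statement of \cite{ZHYL}. With $t_0=1$, it replaces their condition on the learned distributions by a condition on the prior. Their Counterexample~2 shows that continuity at $t=1$ is then needed.

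Together, the two parts give a characterization for $p\ne2$ and $d\ge2$. A prior whose support has an interior point guarantees exactness for all data and all smooth admissible potentials if and only if that support is $\R^d$. In particular the uniform prior on a ball, which Theorem~\ref{thm:main} covers when $p=2$, fails for every other exponent.

A Gaussian prior lies between compact support and heavy tails.

\begin{theorem}[Gaussian prior for a general exponent]\label{thm:gauss}
Let $\mu_1=\mathcal N(0,I)$.
\begin{enumerate}
\item[(a)] There are $\alpha>0$ and $C$, depending only on $p,d,\Lambda$, such that for every $\mu_0\in\mathcal P_p(\R^d)$ and every $\Lambda$-regular $\Phi$,
\[
\mathcal E(\Phi)\le C\big(N_\Phi^p\,\mathcal S^\alpha+\mathcal S\big),\qquad\mathcal S=\mathcal L_V(\Phi)+\mathcal T(\Phi).
\]
The map estimate \eqref{eq:map} also holds.
\item[(b)] Let $p\ne2$ and $d\ge2$. There are $\Lambda$, constants $0<c_0<c_1$, absolutely continuous $\mu_0^n\in\mathcal P_p(\R^d)$, and smooth $\Lambda$-regular $\Phi_n$ with $\rho_1^{\Phi_n}=\mu_1$ and $N_{\Phi_n}=O(n)$, such that for large $n$
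\[
\LPM(\Phi_n)+\mathcal L_V(\Phi_n)\le e^{-c_1n^2},\qquad \mathcal E(\Phi_n)\ge e^{-c_0n^2}.
\]
For this $\Lambda$, any exponent in (a) satisfies $\alpha\le c_0/c_1<1$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:exact} and~\ref{thm:gauss} are proved in Appendix~\ref{app:prior}.

\section{Related Work}

\paragraph{Straight potential flows at zero loss.}
The route from straight trajectories to optimality through the Hamilton--Jacobi equation appears in Liu's work on $c$-rectified flow \cite{Liu}. It is followed in \cite{ZHYL} and in our Theorem~\ref{thm:exact}(a). For $p=2$, Hertrich, Chambolle and Delon \cite{HCD} showed that a support assumption is needed. They stated the result for smooth potentials with full support and conjectured that the smoothness could be lowered. Their elementary counterexamples, like those of \cite{ZHYL}, have disconnected intermediate supports. In Theorem~\ref{thm:exact}(b) every intermediate support can be diffeomorphic to a ball. Chambolle and Hertrich \cite[Theorem~16]{CH} prove quadratic optimality for zero-loss couplings with velocity in the Wasserstein tangent space. They assume bounded marginal densities, an $N$-cyclically monotone coupling, and $1/\rho_t\in L^1_{\mathrm{loc}}$ at one time. Theorem~\ref{thm:exact}(a) assumes a continuous gradient instead, needs no monotonicity or density, and covers all $p$. None of these exactness theorems bounds the error at positive loss.

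\paragraph{Error bounds for learned transport maps.}
Park, Liu, Zhou and Osher \cite{PLZO} prove H\"older stability of a different, Hamilton--Jacobi loss for $p=2$, two Gaussian marginals and quadratic potentials. Optimal flow matching \cite{KMGK} builds convexity into the model. Stability estimates for Brenier maps such as \cite{Gig,HR} start from a convex potential with curvature bounds. The last step of our proof borrows their idea of integrating a strong convexity inequality. Here no convexity is given, and the main task is to derive such an inequality, with a controlled defect, from the loss. We also use the shifted power functions of \cite{DE} and the truncation of dual potentials from \cite{ST}. Our counterexample rests on the failure of $c$-convexity of a domain in the sense of Ma, Trudinger and Wang \cite{MTW}.

\section{Conclusion}

For Lipschitz potential flows, a matching loss and a terminal error determine the distance to the optimal dynamics up to constants, whatever the data distribution. For $p=2$ this holds for every radial prior, and the matching loss is exactly that of PMOT. For other exponents and $d\ge2$, heavy tails give the same equivalence, Gaussian tails give only a H\"older bound, and compact support allows nonoptimal flows with zero loss. We have not optimized the dependence of the constants on $d$ and $\Lambda$, and our covering argument loses a factor exponential in $d$. The best exponent in Theorem~\ref{thm:gauss}(a) remains open.

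\begin{thebibliography}{99}
\bibitem{BB} J.-D. Benamou and Y. Brenier. A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem. \emph{Numer. Math.} 84 (2000), 375--393.
\bibitem{CH} A. Chambolle and J. Hertrich. Limit points of reflow with minibatch optimal transport. arXiv:2608.07042, 2026.
\bibitem{DE} L. Diening and F. Ettwein. Fractional estimates for non-differentiable elliptic systems with general growth. \emph{Forum Math.} 20 (2008), 523--556.
\bibitem{Gig} N. Gigli. On H\"older continuity-in-time of the optimal transport map towards measures along a curve. \emph{Proc. Edinb. Math. Soc.} 54 (2011), 401--409.
\bibitem{HCD} J. Hertrich, A. Chambolle and J. Delon. On the relation between rectified flows and optimal transport. \emph{NeurIPS}, 2025. arXiv:2505.19712.
\bibitem{HR} J.-C. H\"utter and P. Rigollet. Minimax estimation of smooth optimal transport maps. \emph{Ann. Statist.} 49 (2021), 1166--1194.
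\bibitem{KMGK} N. Kornilov, P. Mokrov, A. Gasnikov and A. Korotin. Optimal flow matching: learning straight trajectories in just one step. arXiv:2403.13117, 2024.
\bibitem{Liu} Q. Liu. Rectified flow: a marginal preserving approach to optimal transport. arXiv:2209.14577, 2022.
\bibitem{MTW} X.-N. Ma, N. Trudinger and X.-J. Wang. Regularity of potential functions of the optimal transportation problem. \emph{Arch. Ration. Mech. Anal.} 177 (2005), 151--183.
\bibitem{PLZO} Y. Park, S. Liu, M. Zhou and S. Osher. Neural Hamilton--Jacobi characteristic flows for optimal transport. arXiv:2510.01153, 2025.
\bibitem{San} F. Santambrogio. \emph{Optimal Transport for Applied Mathematicians}. Birkh\"auser, 2015.
\bibitem{ST} W. Schachermayer and J. Teichmann. Characterization of optimal transport plans for the Monge--Kantorovich problem. \emph{Proc. Amer. Math. Soc.} 137 (2009), 519--529.
\bibitem{Tal} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6 (1996), 587--600.
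\bibitem{Vil} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{ZHYL} L. Zhang, R. Huang, Y. Yu and L. Li. Potential Matching Optimal Transport: continuous normalizing flows for exact $p$-Wasserstein dynamics. arXiv:2608.05666, 2026.
\end{thebibliography}

\appendix

\section{Details for Theorem~\ref{thm:main}}\label{app:main}

Fix a $\Lambda$-regular $\Phi$ and write
\[
v=v_\Phi,\qquad F=F_\Phi,\qquad u=F-\Id,\qquad S_t=\Id+tu,\qquad j(x)=J(x,F(x)).
\]
The function $j$ is continuous, and $\mathcal L_V=\int j\dd\mu_0$. Constants $c,C>0$ depend only on $p,d,\Lambda,G,E$. Sections~\ref{sec:elem} and~\ref{sec:pot} make no assumption on the marginals.

\subsection{Elementary Estimates}\label{sec:elem}

For $a\in\R^d$ and $R>0$, put
\[
\psi_a(R)=(|a|+R)^{p-2}R,\qquad\omega_a(R)=R\,\psi_a(R),\qquad\theta=\min(1,p-1),
\]
and set $\psi_a(0)=\omega_a(0)=0$. By \eqref{eq:equiv}, $\Delta(a,b)\asymp\omega_a(|a-b|)$ and $|A(a)-A(b)|\asymp\psi_a(|a-b|)$. We use the following facts throughout.
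\begin{enumerate}
\item[(E1)] The ratio $\psi_a(\lambda R)/\psi_a(R)$ lies between $\lambda$ and $\lambda^{p-1}$. In particular $\psi_a$ is strictly increasing, and $\psi_a(\lambda R)\le\lambda^\theta\psi_a(R)$ for $\lambda\le1$.
\item[(E2)] We have $\omega_a(R+R')\le C(\omega_a(R)+\omega_a(R'))$, and $\omega_a(\int_0^1g)\le C\int_0^1\omega_a(g)$ for $g\ge0$. The second bound is Jensen's inequality, since $\omega_a(R)$ is comparable to the convex function $\int_0^R\psi_a$.
\item[(E3)] If $|a-b|\le\lambda R$, then $\psi_a(R)\le(1+\lambda)^{|p-2|}\psi_b(R)$. Consequently $\omega_a(R)\le C(\omega_b(R)+\omega_b(|a-b|))$ for all $a,b,R$.
\item[(E4)] For $0<\sigma\le1$, we have $\psi_a(s)R\le\sigma^\theta\omega_a(R)+\sigma^{-1}\omega_a(s)$. To see this, distinguish $s\le\sigma R$ from $s>\sigma R$.
\end{enumerate}
Define
\[
g(x,y)=\int_0^1|v(t,e_t(x,y))-(y-x)|\dd t,\qquad \Omega(x,a)=\omega_{u(a)}(|x-a|).
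\]
Since $u$ is Lipschitz, (E3) gives $\Omega(x,a)\asymp\Omega(a,x)$.

\begin{lemma}\label{lem:basic}
For all $x,y,x',y',a\in\R^d$:
\begin{enumerate}
\item[(a)] $\max_t|z_t(x)-e_t(x,y)|\le e^\Lambda g(x,y)$ and $\omega_{y-x}(g(x,y))\le CJ(x,y)$.
\item[(b)] $J(x',y')\le C\big[J(x,y)+\omega_{y-x}(|x-x'|+|y-y'|)\big]$. In particular, $j(x)\le C[j(a)+\Omega(x,a)]$.
\item[(c)] $J(x,y)\asymp j(x)+\Delta(u(x),y-x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Gr\"onwall's inequality and (E2). For (b), let $R=|x-x'|+|y-y'|$. The two bridge velocities differ by at most $R$, and at each time the two velocity residuals differ by at most $(\Lambda+1)R$. Apply (E3) and (E2), and integrate in time. For (c), part (a) gives
\[
\Delta(u(x),y-x)\asymp\omega_{y-x}(|F(x)-y|)\le CJ(x,y).
\]
Now apply (b) to the pairs $(x,y)$ and $(x,F(x))$ in both orders.
\end{proof}

\subsection{An Approximate Kantorovich Potential}\label{sec:pot}

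Define
\begin{align*}
\varphi(x)&=\int_0^1\big[\Phi(t,0)-\Phi(t,S_t(x))-tL(u(x))\big]\dd t,\\
r(x)&=\int_0^1\big|A(v(t,S_t(x)))-A(u(x))\big|\dd t .
\end{align*}
Since $\nabla_x\Phi=-A(v)$, the first integrand is Borel and $|\varphi(x)|\le C(N_\Phi+|x|)^p$.

Let $\xi:[0,1]\to\R^d$ be a Lipschitz curve and let $\bar u=u\circ\xi$. For fixed $t$, the derivative along $\xi$ of the integrand defining $\varphi$ is
\[
A(\bar u)\cdot\xi'+\big[A(v(t,S_t(\xi)))-A(\bar u)\big]\cdot(\xi'+t\bar u').
\]
Therefore
\begin{equation}\label{eq:line}
\Big|\varphi(\xi(1))-\varphi(\xi(0))-\int_0^1A(\bar u)\cdot\xi'\Big|\le C\int_0^1r(\xi)\,|\xi'| .
\end{equation}
By (E4), for all $R>0$ and $0<\sigma\le1$,
\begin{equation}\label{eq:r}
r(x)R\le C\big(\sigma^\theta\omega_{u(x)}(R)+\sigma^{-1}j(x)\big).
\end{equation}
If $F$ were optimal with Kantorovich potential $\varphi$, the quantity
\[
\gap(x,a)=\varphi(x)+L(F(a)-x)-\varphi(a)-L(F(a)-a)
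\]
would be nonnegative. The next lemma shows that it is positive at every scale at which the residual is small.

\begin{lemma}\label{lem:gap}
\begin{enumerate}
\item[(a)] $|\gap(x,a)|\le C[j(a)+\Omega(x,a)]$.
\item[(b)] There are $\kappa_0,\delta_0>0$ and $M\ge2$, depending only on $p$ and $\Lambda$, with the following property. If $j\le\delta_0\Omega(x,a)$ on $\overline B(a,M|x-a|)$, then $\gap(x,a)\ge\kappa_0\Omega(x,a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $R:=|x-a|>0$. Write $\Omega=\Omega(x,a)$.

(a) Let $\xi$ be the segment from $a$ to $x$. By \eqref{eq:line},
\[
|\gap(x,a)|\le R\int_0^1\big(|A(u(\xi))-A(F(a)-\xi)|+Cr(\xi)\big).
\]
Both arguments of $A$ are within $CR$ of $u(a)$, so the first term contributes at most $C\Omega$. For the second term, use \eqref{eq:r} with $\sigma=1$ and Lemma~\ref{lem:basic}(b).

(b) \emph{Step 1: pull back the competing segment.} Put
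\[
w=F(a)-x,\qquad\gamma(t)=x+tw,\qquad\xi(t)=z_t^{-1}(\gamma(t)).
\]
Then $\xi(0)=x$ and $\xi(1)=a$. For $s<t$, Gr\"onwall's inequality gives
\[
|\xi(t)-\xi(s)|\le e^\Lambda|\gamma(t)-z_t(\xi(s))|\le e^{2\Lambda}\int_s^t|v(\tau,\gamma(\tau))-w|\dd\tau .
\]
So $\xi$ is Lipschitz, with length at most $e^{2\Lambda}g(x,F(a))$. We shall take $\delta_0\le1$, so that $j(a)\le\Omega$. Lemma~\ref{lem:basic} and $|w-u(a)|=R$ then give
\[
\omega_w\big(g(x,F(a))\big)\le CJ(x,F(a))\le C\Omega\le C\omega_w(R).
\]
By (E1), $g(x,F(a))\le CR$. Hence $\xi$ has length at most $MR$ for some $M=M(p,\Lambda)\ge2$, which we now fix. In particular $\xi$ stays in $\overline B(a,MR)$.

\emph{Step 2: an identity for the gap.} Let $o(1)$ denote quantities bounded by a function of $(\delta_0,p,\Lambda)$ that tends to zero with $\delta_0$. Put
\[
\bar u(t)=u(\xi(t)),\qquad \eta(t)=S_t(\xi(t))-\gamma(t).
\]
Since $|\bar u-u(a)|\le CR$, we have $\omega_{\bar u}(R)\asymp\Omega$, so $j(\xi)\le C\delta_0\,\omega_{\bar u}(R)$. Apply Lemma~\ref{lem:basic}(a) to $(\xi,F(\xi))$ and use (E1). Also apply \eqref{eq:r} with $\sigma=\sqrt{\delta_0}$. This gives
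\[
\max|\eta|=o(1)R,\qquad R\max r(\xi)=o(1)\Omega .
\]
Moreover $\eta(0)=\eta(1)=0$ and $\eta'=\xi'+t\bar u'+\bar u-w$, so $\int_0^1|\eta'|\le CR$.

Substitute $\xi'=\eta'+w-\bar u-t\bar u'$ in \eqref{eq:line}, and use
\[
\int_0^1tA(\bar u)\cdot\bar u'\dd t=L(u(a))-\int_0^1L(\bar u)\dd t .
\]
The result is
\begin{equation}\label{eq:identity}
\gap(x,a)=\int_0^1D(w,\bar u)\dd t-\int_0^1A(\bar u)\cdot\eta'\dd t+o(1)\Omega .
\end{equation}

\emph{Step 3: the first integral is large.} The definition of $\eta$ gives
\[
t(w-\bar u)=\xi-x-\eta,\qquad(1-t)(w-\bar u)=F(a)-F(\xi)+\eta .
\]
Adding the norms, we obtain
\[
|w-\bar u|\ge|\xi-x|+e^{-\Lambda}|a-\xi|-2|\eta|\ge(e^{-\Lambda}-o(1))R .
\]
For small $\delta_0$, \eqref{eq:equiv} gives $D(w,\bar u)\ge c_*\Omega$ at all times, with $c_*=c_*(p,\Lambda)>0$.

\emph{Step 4: the second integral is small.} Divide $[0,1]$ into $n$ intervals $[t_i,t_{i+1}]$, on each of which $\xi$ has length at most $MR/n$. On the $i$th interval, (E1) and (E3) give
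\[
|A(\bar u(t))-A(\bar u(t_i))|\le Cn^{-\theta}\,\Omega/R,\qquad|A(\bar u(t_i))-A(u(a))|\le C\,\Omega/R .
\]
Because $\int_0^1\eta'=0$, we may subtract $A(u(a))$ from $A(\bar u)$ in the integral. Hence
\[
\Big|\int_0^1A(\bar u)\cdot\eta'\Big|\le C\frac\Omega R\Big(n^{-\theta}\int_0^1|\eta'|+n\max|\eta|\Big)\le C\big(n^{-\theta}+n\,o(1)\big)\Omega .
\]
Choose first $n$ large and then $\delta_0$ small. Identity \eqref{eq:identity} yields $\gap(x,a)\ge c_*\Omega/2$.
\end{proof}

For $p=2$, the residual need only be controlled inside a convex set.

\begin{lemma}\label{lem:convex}
Let $p=2$ and $E'\ge2$. There are $\kappa_1,\delta_1>0$, depending only on $\Lambda$ and $E'$, with the following property. Let $K$ be a convex body containing a ball of radius $\diam K/E'$. Let $x,a\in K$ and $R=|x-a|$. If $j\le\delta_1R^2$ on $K\cap\overline B(a,2R)$, then $\gap(x,a)\ge\kappa_1R^2$.
\end{lemma}

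\begin{proof}
For $p=2$ we have $\Omega(x,a)=R^2$ and
\[
\gap(x,a)=f(x)-f(a)-F(a)\cdot(x-a),\qquad f=\varphi+\tfrac12|\cdot|^2 .
\]
Let $x_K$ be the center of the given ball, let $\sigma\in(0,1/2]$, and put $\lambda=\sigma R/\diam K\le1/2$. Set $\tilde x=x+\lambda(x_K-x)$ and $\tilde a=a+\lambda(x_K-a)$. These points lie within $\sigma R$ of $x$ and $a$. By convexity, the ball of radius $\sigma R/E'$ about any point of $[\tilde a,\tilde x]$ lies in $K\cap\overline B(a,2R)$.

Take an integer $n\ge ME'/\sigma$, and put $k=(\tilde x-\tilde a)/n$ and $x_i=\tilde a+ik$. Then $R/(2n)\le|k|\le R/n$. If $\delta_1\le\delta_0/(4n^2)$, Lemma~\ref{lem:gap}(b) applies to each pair of consecutive points in both orders. Thus $\gap(x_{i+1},x_i)\ge\kappa_0|k|^2$ and
\[
(F(x_{i+1})-F(x_i))\cdot k=\gap(x_{i+1},x_i)+\gap(x_i,x_{i+1})\ge2\kappa_0|k|^2 .
\]
It follows that
\[
\gap(\tilde x,\tilde a)=\sum_{i=0}^{n-1}\big[\gap(x_{i+1},x_i)+(F(x_i)-F(x_0))\cdot k\big]\ge\kappa_0n^2|k|^2\ge\kappa_0R^2/4 .
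\]
Finally,
\begin{align*}
\gap(x,a)-\gap(\tilde x,\tilde a)={}&\gap(x,\tilde x)+\gap(\tilde a,a)\\
&+(F(\tilde x)-F(a))\cdot(x-\tilde x)+(F(\tilde a)-F(a))\cdot(\tilde x-\tilde a).
\end{align*}
By Lemma~\ref{lem:gap}(a), the right side is at most $C(\delta_1+\sigma)R^2$ in absolute value. Choose $\sigma$, then $n$, then $\delta_1$ to obtain the claim with $\kappa_1=\kappa_0/8$.
\end{proof}

\subsection{Charging the Defect to the Loss}

Choose $\beta\ge1$ as follows. If $p=2$, let $\beta=1$. Otherwise take $\beta=\beta(M,G)$ so large that $\overline B(a,M|x-a|)\subset\beta sG$ whenever $x,a\in sG$. By Lemma~\ref{lem:convex} for $p=2$, and by Lemma~\ref{lem:gap}(b) otherwise, there are $\kappa,\delta>0$ such that any distinct $x,a\in sG$ satisfy one of the following:
\begin{enumerate}
\item[(i)] $\gap(x,a)\ge\kappa\,\Omega(x,a)$;
\item[(ii)] some $b\in\beta sG$ has $|b-a|\le M|x-a|$ and $j(b)>\delta\,\Omega(x,a)$.
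\end{enumerate}

\begin{lemma}\label{lem:defect}
There is a Borel function $m\ge0$ such that, for all $x,a\in\R^d$ and $s>0$,
\begin{gather}
\gap(x,a)\ge\kappa\,\Omega(x,a)-C\big(m(x)+m(a)\big),\label{eq:defect}\\
\int_{sG}m\dd x\le C\int_{\beta sG}j\dd x.\label{eq:maximal}
\end{gather}
\end{lemma}

\begin{proof}
Define the continuous function $\varrho\ge0$ by $\omega_{u(b)}(\varrho(b))=j(b)$. In case (ii), (E3) gives
\[
\omega_{u(b)}(|x-a|)\le C\Omega(x,a)\le Cj(b).
\]
By (E1), $|x-a|\le C\varrho(b)$. So both $x$ and $a$ lie in $\overline B(b,M'\varrho(b))$ for a constant $M'\ge1$. Set
\[
m(x)=\max\big\{j(b):\ \|b\|_G\le\beta\|x\|_G,\ |x-b|\le M'\varrho(b)\big\}.
\]
The constraint set is compact and contains $x$. The function $m$ is upper semicontinuous, and $m\ge j$.

Inequality \eqref{eq:defect} is trivial for $x=a$. For $x\ne a$, use the alternative with $s=\max(\|x\|_G,\|a\|_G)$. Case (i) gives \eqref{eq:defect} at once. In case (ii), $b$ is a competitor in the definition of $m$ at whichever of $x,a$ has gauge $s$. Hence $\Omega(x,a)\le\delta^{-1}(m(x)+m(a))$, and \eqref{eq:defect} follows from Lemma~\ref{lem:gap}(a).

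We turn to \eqref{eq:maximal}. If $|b'-b|\le c\varrho(b)$ with $c\le1$, then Lemma~\ref{lem:basic}(b) and (E1) give
\[
j(b)\le Cj(b')+C\Omega(b',b)\le Cj(b')+Cc^{1+\theta}j(b).
\]
For a small constant $c$, it follows that $j\ge c\,j(b)$ on $\overline B(b,c\varrho(b))$.

Let $K=\beta sG$ and $\tau>0$. The set $sG\cap\{m>\tau\}$ is covered by the balls $\overline B(b,M'\varrho(b))$ with $b\in K$ and $j(b)>\tau$. Their radii are positive and bounded. Vitali's lemma selects a disjoint subfamily, with centers $b_i$, whose fivefold enlargements still cover the set. Since $K$ is convex and $b_i\in K$, a homothety about $b_i$ gives
\[
|K\cap\overline B(b_i,5M'\varrho(b_i))|\le(5M'/c)^d\,|K\cap\overline B(b_i,c\varrho(b_i))| .
\]
Summing over $i$ yields $|sG\cap\{m>\tau\}|\le C|K\cap\{j>c\tau\}|$. Integration in $\tau$ proves \eqref{eq:maximal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

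\begin{proof}
We first prove \eqref{eq:quasi}. The time-reversed potential $-\Phi(1-t,x)$ is $\Lambda$-regular, with velocity $-v(1-t,x)$. Its matching cost at $(y,x)$ equals $J(x,y)$. So \eqref{eq:quasi} is unchanged when the marginals are exchanged, and we may assume that $\mu_0$ is the radial one.

Up to null sets, the nonempty superlevel sets of $h(\|\cdot\|_G)$ at positive levels have the form $sG$. Integrating \eqref{eq:maximal} over the levels gives
\begin{equation}\label{eq:I}
\int m\dd\mu_0\le C\,\mathcal I,\qquad\mathcal I:=\int j(x)\,h(\|x\|_G/\beta)\dd x .
\end{equation}

Next we replace $F(a)$ by an arbitrary point $y$. Let $R=|x-a|$ and $s=|y-F(a)|$. Then
\[
\varphi(x)-\varphi(a)+L(y-x)-L(y-a)=\gap(x,a)+X,
\]
where
\[
|X|\le R\max_{\xi\in[a,x]}|A(y-\xi)-A(F(a)-\xi)|\le CR\max_{\xi\in[a,x]}\psi_{F(a)-\xi}(s).
\]
Here $|F(a)-\xi-u(a)|\le R$. Let $0<\sigma\le1$. If $s\le\sigma R$, then (E1) and (E3) give $|X|\le C\sigma^\theta\Omega(x,a)$. If $s>\sigma R$, then (E3) and Lemma~\ref{lem:basic}(c) give
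\[
|X|\le C_\sigma\omega_{u(a)}(s)\le C_\sigma J(a,y).
\]
Fix $\sigma$ with $C\sigma^\theta\le\kappa/2$. By Lemma~\ref{lem:basic}(b,c) and (E3), we also have $J(x,y)\le C[J(a,y)+\Omega(x,a)]$. Combining these bounds with \eqref{eq:defect}, we obtain, for all $x,a,y$,
\[
cJ(x,y)+L(y-a)-L(y-x)\le\varphi(x)-\varphi(a)+C\big[m(x)+m(a)+J(a,y)\big].
\]

Glue $\pi^\star$ and $\pi$ along $\mu_1$, so that $(x,y)\sim\pi^\star$ and $(a,y)\sim\pi$, and integrate. Both $x$ and $a$ have law $\mu_0$, and $\varphi\in L^1(\mu_0)$, so the potential terms cancel. Since $\mathcal C(\pi)\ge\mathcal C(\pi^\star)$, we conclude that
\begin{equation}\label{eq:general}
\mathcal M_\Phi(\pi^\star)+\mathcal C(\pi)-\mathcal C(\pi^\star)\le C\big(\mathcal I+\mathcal M_\Phi(\pi)\big).
\end{equation}
This holds for every radial $\mu_0$ and every $p$.

If $p=2$, then $\beta=1$. If $\mu_0$ is heavy-tailed, then $h(s/\beta)\le Ch(s)$. In either case Lemma~\ref{lem:basic}(c) gives
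\[
\mathcal I\le C\int j\dd\mu_0\le C\mathcal M_\Phi(\pi),
\]
which proves \eqref{eq:quasi}.

Return to the original direction of time. By Lemma~\ref{lem:basic}(c), every $\pi\in\Pi(\mu_0,\mu_1)$ satisfies
\begin{equation}\label{eq:split}
\mathcal M_\Phi(\pi)\asymp\mathcal L_V(\Phi)+\int\Delta(u(x),y-x)\dd\pi .
\end{equation}
Taking $\pi=\pi^\star$ gives \eqref{eq:map} and the lower bound in \eqref{eq:two}. Taking the infimum over $\pi$ in \eqref{eq:quasi} gives the upper bound.
\end{proof}

\section{Details for Theorems~\ref{thm:exact} and~\ref{thm:gauss}}\label{app:prior}

\subsection{Proof of Theorem~\ref{thm:exact}(a)}

\begin{proof}
Write $v=v_\Phi$, $I=(0,1)\cup\{t_0\}$ and $\Gamma=\supp\pi_\Phi$. Since the terminal loss vanishes, $\pi_\Phi\in\Pi(\mu_0,\mu_1)$.

\emph{Step 1: straight trajectories fill space at all times in $I$.} Zero loss and continuity give
\[
v(t,e_t(x,y))=y-x\qquad\text{for all }t\in I,\ (x,y)\in\Gamma .
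\]
By uniqueness of the flow these segments are trajectories, so $\rho^\Phi_t=(e_t)_\#\pi_\Phi$. For $t\in I$, the continuous map
\[
\iota_t(z)=\big(z-tv(t,z),\ z+(1-t)v(t,z)\big)
\]
satisfies $e_t\circ\iota_t=\Id$ on $\R^d$ and $\iota_t\circ e_t=\Id$ on $\Gamma$. Hence $e_t(\Gamma)=\iota_t^{-1}(\Gamma)$ is closed and homeomorphic to $\Gamma$. The support assumption gives $e_{t_0}(\Gamma)=\R^d$. By invariance of domain, $e_t(\Gamma)$ is also open for each $t\in I$, so it equals $\R^d$. Thus
\begin{equation}\label{eq:straight}
v\big(t,\,y+(t-s)v(s,y)\big)=v(s,y)\qquad\text{for all }s,t\in(0,1),\ y\in\R^d .
\end{equation}

\emph{Step 2: the Hamilton--Jacobi equation.} Let $U(t,z)=\Phi(t,0)-\Phi(t,z)$. This function is continuous on $(0,1)\times\R^d$, and $\nabla U=A(v)$. Fix $s\in(0,1)$ and $R>0$. For small $\tau>0$ and $|z|<R$, consider the local Hopf--Lax value
\[
Q_\tau(z)=\min_{|y|\le R+1}\big[U(s,y)+\tau L((z-y)/\tau)\big].
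\]
Comparison with $y=z$ shows that every minimizer satisfies $|y-z|=O(\tau)$, uniformly in $z$. For small $\tau$ it is therefore an interior critical point, which means $z=y+\tau v(s,y)$.

The function $Q_\tau$ is Lipschitz. At $z$ it is touched from above by a $C^1$ function with gradient $A(v(s,y))$, and this equals $\nabla U(s+\tau,z)$ by \eqref{eq:straight}. So $Q_\tau-U(s+\tau,\cdot)$ has zero gradient almost everywhere in $B(0,R)$. It follows that
\[
U(s+\tau,z)=Q_\tau(z)-Q_\tau(0).
\]
Inserting $y=z-\tau v(s,y)$ in the minimum gives $Q_\tau(z)=U(s,z)-\tau H(\nabla U(s,z))+o(\tau)$. Hence $U$ has the right time derivative $H(\nabla U(s,0))-H(\nabla U(s,z))$, which is continuous in $(s,z)$. A continuous function with a continuous right derivative is $C^1$. After subtracting a function of time, we obtain
\[
U\in C^1((0,1)\times\R^d),\qquad\partial_tU+H(\nabla U)=0 .
\]

\emph{Step 3: optimality and uniqueness.} Along any line with velocity $w$,
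\begin{equation}\label{eq:calib}
\frac{\mathrm d}{\mathrm dt}U=A(v)\cdot w-H(A(v))=L(w)-D(w,v)\le L(w).
\end{equation}
In particular $U(\cdot,x)$ is nonincreasing. It has limits $U_0(x)\in(-\infty,\infty]$ at $t=0$ and $U_1(x)\in[-\infty,\infty)$ at $t=1$. By \eqref{eq:calib},
\[
U(2t,x)-O(t)\le U(t,x+tw)\le U(t/2,x)+O(t).
\]
So $U$ tends to $U_0(x)$ along every line issuing from $x$, and the same argument applies at $t=1$. Integrating \eqref{eq:calib} gives
\[
U_1(y)-U_0(x)=L(y-x)-\widehat D(x,y),\qquad \widehat D(x,y)=\int_0^1D\big(y-x,v(t,e_t(x,y))\big)\dd t\in[0,\infty],
\]
and $\widehat D=0$ on $\Gamma$.

Let $U_i^n$ be $U_i$ truncated to $[-n,n]$, and put $f_n(x,y)=U_1^n(y)-U_0^n(x)$. Then $f_n\le L(y-x)$ everywhere, $f_n\ge0$ on $\Gamma$, and $f_n\to L(y-x)-\widehat D$ pointwise. The integral of $f_n$ is the same for every coupling. Dominated convergence for $\pi_\Phi$ and Fatou's lemma for $\pi\in\Pi(\mu_0,\mu_1)$ give
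\[
\mathcal C(\pi)-\mathcal C(\pi_\Phi)=\lim_n\int\big(L(y-x)-f_n\big)\dd\pi\ge\int\widehat D\dd\pi .
\]
Thus $\pi_\Phi$ is optimal. If $\pi$ is also optimal, then $\widehat D=0$ $\pi$-almost everywhere. The corresponding segments solve the flow equation, so $y=F_\Phi(x)$ and $\pi=\pi_\Phi$. The claims about $\rho^\Phi_t$ and $v_\Phi$ now follow from Step~1.
\end{proof}

\subsection{Necessity of Full Support: Proof of Theorem~\ref{thm:exact}(b)}\label{sec:counter}

We start from an optimal flow that almost focuses a curved arc to a point. The ends of the arc lie in the support, and its middle does not. We can then add different constants to the potential near the two ends, bending only trajectories that carry no mass.

\begin{proof}
By time reversal it suffices to prescribe $\mu_0$. Let $K=\supp\mu_0$. Notation is local to this subsection, and constants do not depend on the small parameter $\tau$ introduced in Step~2.

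\emph{Step 1: an arc that leaves $K$.} Fix an interior point of $K$, and let $\mathcal O$ be the largest open ball about it contained in $K$. Let $r$ be its radius, let $x_*\in\partial\mathcal O\cap\partial K$, and let $\nu$ be the inward unit normal of $\mathcal O$ at $x_*$. Thus
\[
\mathcal O=\{x:|x-x_*|^2<2r\,\nu\cdot(x-x_*)\}.
\]
Choose a unit vector $e\perp\nu$ and a number $a>0$ with $a^{q-1}<r|q-2|$. This is where $d\ge2$ and $p\ne2$ are used. Put $\xi_*=-\sign(q-2)\,a\nu$ and $y_0=x_*+\nabla H(\xi_*)$. Taylor expansion gives
\[
y_0-\nabla H(\xi_*+se)=x_*-a^{q-2}s\,e+\tfrac12|q-2|a^{q-3}s^2\nu+O(|s|^3).
\]
By the choice of $a$, this point lies in $\mathcal O$ for small $s\ne0$. Fix a small $l\in(0,a/4)$, and let $\xi_\pm=\xi_*\pm le$ and $\Sigma=[\xi_-,\xi_+]$. Since $x_*\in\partial K$, we may move $y_0$ slightly so that
\[
y_0-\nabla H(\xi_\pm)\in\mathcal O,\qquad y_0-\nabla H(\xi_*)\notin K .
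\]

\emph{Step 2: a convex function and its perturbation.} Let $\mathcal U=B(\xi_*,a/2)$. On $\mathcal U$ we have $|\nu\cdot\xi|>a/2$, and $H$ is smooth and uniformly convex. Take a smooth $\vartheta:\R\to\R$ that vanishes on $(-\infty,0]$ and has $\vartheta''>0$ on $(0,\infty)$. For $\varepsilon>0$ and $|b|<a/2$, define
\[
k(\xi_*+b)=\varepsilon\Big[\int_{S^{d-1}}\vartheta(\sigma\cdot b-l|\sigma\cdot e|)\dd\sigma+(\nu\cdot b)^2+\vartheta\Big(\frac1{a^2/4-|b|^2}-\frac{16}{3a^2}\Big)\Big].
\]
The function $k$ is smooth and convex on $\mathcal U$, and tends to infinity at $\partial\mathcal U$. Both $k$ and $\nabla k$ vanish on $\Sigma$. Off $\Sigma$ we have $D^2k>0$, because the argument of the first $\vartheta$ is then positive on a nonempty open set of directions.

For $\beta\in[0,2]$, let $Q_\beta=k+\beta H$. Then
\begin{equation}\label{eq:hess}
D^2Q_\beta\ge c\,(\beta I+\nu\otimes\nu),
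\end{equation}
and $\nabla Q_\beta:\mathcal U\to\R^d$ is a diffeomorphism for $\beta>0$. Let $B_i=B(\xi_*,ir_0)$ for $i=1,\dots,4$. Fix $r_0<l/4$ and $\varepsilon$ so small that
\begin{equation}\label{eq:hole}
\big(y_0-\nabla Q_\beta(\overline B_4)\big)\cap K=\emptyset\qquad\text{for all $\beta$ near $1$}.
\end{equation}

Choose $\chi\in C_c^\infty(\mathcal U)$ equal to $1$ near $[\xi_*+r_0e/2,\xi_+]$ and to $0$ near $[\xi_-,\xi_*-r_0e/2]$. The compact set $Z=\supp\nabla\chi\setminus B_1$ misses $\Sigma$. So $D^2Q_\beta$ is positive definite near $Z$, uniformly in $\beta\in[0,2]$. For small $\tau>0$, the implicit function theorem solves
\begin{equation}\label{eq:zeta}
\nabla Q_\beta(\zeta)-\tau\nabla\chi(\zeta)=\nabla Q_\beta(\xi)
\end{equation}
for $\zeta=\zeta_\beta(\xi)$ close to $\xi$, when $\xi$ lies in a fixed neighborhood of $Z$. By local uniqueness, $\zeta_\beta(\xi)=\xi$ wherever $\nabla\chi(\xi)=0$. Hence $\zeta_\beta$ extends by the identity to $\mathcal U\setminus\overline B_1$. It is smooth in $(\beta,\xi)$, and $\|\zeta_\beta-\Id\|_{C^1}\le C\tau$.

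With $\zeta=\zeta_\beta(\xi)$, put
\[
P_\beta(\xi)=\nabla Q_\beta(\xi)\cdot(\zeta-\xi)-Q_\beta(\zeta)+Q_\beta(\xi)+\tau\chi(\zeta).
\]
Off $Z$ this equals $\tau\chi(\xi)$. By \eqref{eq:zeta}, $\nabla P_\beta(\xi)=D^2Q_\beta(\xi)(\zeta-\xi)$. In particular $\|P_\beta\|_{C^1}\le C\tau$.

\emph{Step 3: the potential.} Let $\eta$ be smooth, equal to $0$ on $B_2$ and to $1$ off $B_3$. For $\beta>0$, define $W_\beta$ on $\R^d$ by
\[
W_\beta(\nabla Q_\beta(\xi))=\xi\cdot\nabla Q_\beta(\xi)-Q_\beta(\xi)+\eta(\xi)P_\beta(\xi).
\]
Then
\[
\nabla W_\beta(\nabla Q_\beta(\xi))=\xi+Y,\qquad Y=(D^2Q_\beta)^{-1}\nabla(\eta P_\beta),
\]
and $\xi+Y=\zeta_\beta(\xi)$ for $\xi\notin\overline B_3$. Set
\[
\lambda=\tau^{3/2},\qquad\Phi(t,z)=W_{1+\lambda-t}(y_0-z).
\]
This potential is smooth on $[0,1]\times\R^d$, and $v_\Phi(t,z)=\nabla H(\nabla W_{1+\lambda-t}(y_0-z))$.

For $\beta\ge\lambda$, \eqref{eq:hess} gives $\lambda|Y|^2+(\nu\cdot Y)^2\le C\tau|Y|$. Hence
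\[
(\nu\cdot Y)^2\le C\tau^2/\lambda=C\tau^{1/2}.
\]
For small $\tau$ it follows that $|\nabla W_\beta|\ge a/4$ everywhere. For fixed $\tau$, both $\nabla W_\beta$ and $D^2W_\beta$ are bounded uniformly in $\beta\in[\lambda,2]$. Indeed, $\mathcal U$ is bounded, $\|(D^2Q_\beta)^{-1}\|\le C/\lambda$, and $Y$ is smooth and supported in a fixed compact subset of $\mathcal U$. Therefore $v_\Phi$ is smooth, bounded, and uniformly Lipschitz in $z$.

\emph{Step 4: the loss vanishes.} Let $x\in K$ and write $x=y_0-\nabla Q_{1+\lambda}(\xi)$. By \eqref{eq:hole}, $\xi\notin\overline B_4$. Put $\zeta=\zeta_{1+\lambda}(\xi)$.

Each map $\Id+\eta\,(\zeta_\beta-\Id)$ is a compactly supported perturbation of the identity, of size $O(\tau)$ in $C^1$. It is therefore a diffeomorphism of $\mathcal U$. The preimage $\xi_\beta$ of $\zeta$ under this map lies within $O(\tau)$ of $\xi$. So $\xi_\beta\notin\overline B_3$ and $\zeta_\beta(\xi_\beta)=\zeta$. By \eqref{eq:zeta},
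\[
\nabla W_\beta\big(\nabla Q_\beta(\zeta)-\tau\nabla\chi(\zeta)\big)=\zeta\qquad\text{for all }\beta\in[\lambda,1+\lambda].
\]
Thus the line
\[
t\longmapsto y_0-\nabla Q_{1+\lambda-t}(\zeta)+\tau\nabla\chi(\zeta)=x+t\nabla H(\zeta)
\]
is the trajectory of $x$. The residual vanishes for every $x\in K$, and $\mathcal L_{\mathrm{PMOT}}(\Phi)=0$ for $\mu_1=(F_\Phi)_\#\mu_0$.

\emph{Step 5: the coupling is not optimal.} Write $F=F_\Phi$ and $u_\pm=\nabla H(\xi_\pm)$. Note that $L(u_+)=L(u_-)$. For small $\tau$, the points $x_\pm=y_0-(1+\lambda)u_\pm$ lie in $\mathcal O$. Since $k$, $\nabla k$ and $\nabla\chi$ vanish at $\xi_\pm$,
\[
F(x_\pm)=y_0-\lambda u_\pm,\qquad\Phi(0,x_\pm)=(1+\lambda)L(u_\pm)+\tau\chi(\xi_\pm).
\]
Let $x_0=x_-,x_1,\dots,x_N=x_+$ be equally spaced on $[x_-,x_+]\subset\mathcal O$. Send $x_i$ to $F(x_{i+1})$ for $i<N$, and send $x_N$ to $F(x_0)$. The total cost changes by
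\[
\sum_{i=0}^{N-1}\big[L(F(x_{i+1})-x_i)-L(F(x_{i+1})-x_{i+1})\big]+L\big(u_++\lambda(u_+-u_-)\big)-L(u_-).
\]
On $\mathcal O$ we have $A(F(x)-x)=-\nabla_x\Phi(0,x)$. As $N\to\infty$, the sum therefore tends to $\Phi(0,x_-)-\Phi(0,x_+)=-\tau$. The last two terms add up to $O(\tau^{3/2})$. So the change is negative for small $\tau$ and large $N$.

All pairs $(x_i,F(x_i))$ belong to $\supp\pi_\Phi$. For a continuous cost, an optimal coupling of finite cost has cyclically monotone support \cite[Theorem~5.10]{Vil}. Hence $\pi_\Phi$ is not optimal.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}

\begin{proof}
(a) Reverse time, so that the source is Gaussian. This does not change $N_\Phi$. Apply \eqref{eq:general} with $G$ the unit ball and $h(s)=(2\pi)^{-d/2}e^{-s^2/2}$. Let $\alpha=1/(2\beta^2)$, with $\beta$ as in \eqref{eq:I}. Since $j(x)\le C(N_\Phi+|x|)^p$, H\"older's inequality gives
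\begin{align*}
\mathcal I&=(2\pi)^{-d/2}\int\big(je^{-|x|^2/2}\big)^\alpha\,j^{1-\alpha}e^{-\alpha|x|^2/2}\dd x\\
&\le CN_\Phi^{p(1-\alpha)}\Big(\int j\dd\mathcal N(0,I)\Big)^\alpha\le CN_\Phi^p\,\mathcal M_\Phi(\pi)^\alpha .
\end{align*}
Thus $\mathcal E(\Phi)\le C\big(N_\Phi^p\mathcal M_\Phi(\pi)^\alpha+\mathcal M_\Phi(\pi)\big)$ for every coupling $\pi$, and this inequality is invariant under time reversal. Take the infimum over $\pi$ and use \eqref{eq:split}. The estimate \eqref{eq:map} also follows from \eqref{eq:split}, which holds for all marginals.

(b) Take the potential $\Phi$ and the cycle $x_0,\dots,x_N$ from Section~\ref{sec:counter}, with $K=\overline B(0,1)$. By continuity there are $r>0$ and $b<1$ with the following properties. The balls $B(x_i,r)$ are disjoint and lie in $B(0,b)$. For every $|k|<r$, cyclic reassignment of the points $x_i+k$ lowers the cost by at least a fixed positive amount.

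Let $\Phi_n(t,x)=n^p\Phi(t,x/n)$. Its velocity is $nv_\Phi(t,x/n)$, so the $\Phi_n$ are $\Lambda$-regular with a common $\Lambda$, and $N_{\Phi_n}=O(n)$. For the moment take the source to be $\mathcal N(0,I)$, and the target to be its image under $F_{\Phi_n}$. The residuals vanish for $|x|\le n$ and are bounded by a power of $n$ elsewhere. Hence
\[
\LPM(\Phi_n)+\mathcal L_V(\Phi_n)\le Cn^Ce^{-n^2/2}.
\]
On $B(0,bn)$ the Gaussian density is at least $ce^{-b^2n^2/2}$. Reassign a uniform density of this size cyclically among the balls $B(nx_i,nr)$. This produces a coupling with the same marginals and shows that
\[
\mathcal C(\pi_{\Phi_n})-\mathcal C(\pi^\star)\ge ce^{-b^2n^2/2}.
\]

Now use the notation of Appendix~\ref{app:main} for $\Phi_n$. Under $\pi^\star$, the point $a=F^{-1}(y)$ has the same law as $x$. Since $|F(x)-y|\asymp|x-a|$, we have $\Omega(x,a)\asymp\Delta(u(x),y-x)$. Lemma~\ref{lem:gap}(a) and \eqref{eq:split} give
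\[
\mathcal C(\pi_{\Phi_n})-\mathcal C(\pi^\star)=-\int\gap(x,F^{-1}(y))\dd\pi^\star\le C\,\mathcal E(\Phi_n).
\]
Choose $b^2/2<c_0<c_1<1/2$. Finally, reverse time so that the Gaussian becomes the target. The terminal matching is exact, so reversal preserves $\LPM$, $\mathcal L_V$ and $\mathcal E$. The new source is a bi-Lipschitz image of a Gaussian, so it is absolutely continuous and belongs to $\mathcal P_p(\R^d)$.
\end{proof}

\end{document}
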